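# Node Upgrade Problems with Uncertain Speed-ups

Claude

*Autonomous unpublished manuscript*

## Abstract

Models of network upgrading usually assume that the effect of new equipment is known before it is bought. We drop this assumption from the upgrading bottleneck spanning tree problem of Krumke, Noltemeier, Marathe and Ravi.

Upgrading a node $v$ costs $c_v$ and multiplies the delay of every incident link by a random factor $X_v\le 1$, which is seen only after payment. The factors are independent and have known finite distributions. A policy upgrades nodes one at a time, until the links of delay at most $\delta$ contain a spanning tree or no further upgrades could join two of their components. A link may need both of its endpoints, so upgrades do not have diminishing returns.

We give a deterministic polynomial time policy whose expected cost is within a factor $O(\min\{\log n,\Delta\})$ of the best adaptive policy. Here $n$ is the number of nodes and $\Delta$ is the maximum degree. The guarantee does not depend on the costs or the distributions, and its order in $n$ matches the known lower bound for upgrades without uncertainty. It is essential that a node has one factor for all of its links. If it draws an independent factor for each link, no polynomial time policy has guarantee $2^{\log^{1-\varepsilon}n}$, for any fixed $\varepsilon>0$, unless $\mathsf{NP}\subseteq\mathsf{BPTIME}(n^{\mathrm{polylog}\,n})$.

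## 1 Introduction

In the model of Paik and Sahni [18], upgrading a node multiplies the delays of its links by a fixed factor $x<1$. Krumke, Noltemeier, Marathe and Ravi [16] asked for the cheapest set of upgrades after which some spanning tree has all delays at most $\delta$. They called this problem BSTP, approximated it within $2\ln n$, and proved a logarithmic lower bound.

We ask whether the factor has to be known in advance. The benefit of a new processor may become clear only once it is installed, and an installation may fail altogether. A planner then wants to observe each upgrade before choosing the next.

Stochastic covering problems admit logarithmic guarantees when progress is submodular. Here it is not, because a slow link may need good outcomes at both ends. A good policy may therefore pay for many upgrades that achieve nothing by themselves, inspect the outcomes, and only then choose the node that fits them best. We show that such speculation is worth only an additive $O(\log n)$ in the guarantee of a greedy policy. The proof uses the fact that the outcomes at a node are linearly ordered. When each link has its own outcome, this order is lost and the problem becomes much harder.

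Section 2 states the problem and the results. Section 3 describes and analyzes the policy. Section 4 concerns bounded treewidth, and Section 5 proves the lower bound for separate link factors. The guarantee in terms of $\Delta$ is proved in the appendix.

## 2 Our Contributions

### 2.1 Problem Formulation

Let $G=(V,E)$ be a simple graph with $n$ nodes, $m\ge1$ edges and delays $d(e)\ge0$, and let $\delta>0$. Each node $v$ has a cost $c_v>0$ and a random factor $X_v\in(0,1]$. The factors are independent. Their distributions have finite support and are listed in the input, and all data are rational. The value $X_v=1$ represents a failed upgrade.

A *state* consists of the set $S$ of upgraded nodes and their factors. For $v\in S$ put $y_v=o_v=X_v$. For $v\notin S$ put $y_v=1$, and let $o_v$ be the smallest possible value of $X_v$. Thus $y_v$ is the current factor and $o_v$ is the most optimistic one.

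An edge $uv$ is *fast* if $d(uv)y_uy_v\le\delta$, and *dead* if $d(uv)o_uo_v>\delta$. The components of the graph of fast edges are the *clusters*. An edge is *open* if it joins two clusters and is not dead. A state without open edges is *final*.

**Definition 2.1** In the stochastic upgrading bottleneck spanning tree problem (SBSTP), a *policy* repeatedly chooses a node $v\notin S$, pays $c_v$ and observes $X_v$. It may stop only in a final state. The least expected cost of a policy is denoted by OPT. A policy has *performance guarantee* $\beta$ if its expected cost is at most $\beta\cdot\mathrm{OPT}$.

In a final state, the clusters are those that upgrading every node would have produced. So a policy obtains a fast spanning tree whenever the realization allows one, and otherwise it connects as much as possible. If even the worst factors allow a fast spanning tree, the rule is simply to continue until there is one. BSTP is the case $X_v\equiv x$.

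In the variant Link-SBSTP, a node $v$ has a separate factor $X_{v,e}$ for each incident edge $e$. All these factors are independent, and upgrading $v$ reveals all of its own. The remaining definitions are unchanged.

### 2.2 Summary of Results

A policy runs in polynomial time if each of its decisions can be computed in time polynomial in the input size. Our main result is the following.

**Theorem 2.2** SBSTP has a deterministic polynomial time policy with performance guarantee $O(\min\{\log n,\Delta\})$.

By the lower bound for BSTP in [16], a deterministic guarantee of $o(\log n)$ is impossible unless $\mathsf{NP}\subseteq\mathsf{DTIME}(n^{O(\log\log n)})$. So uncertainty about the processors changes the approximability, as a function of $n$, by at most a constant factor. Uncertainty about the individual links changes it much more.

**Theorem 2.3** Fix $\varepsilon>0$. Unless $\mathsf{NP}\subseteq\mathsf{BPTIME}(n^{\mathrm{polylog}\,n})$, no polynomial time policy for Link-SBSTP has performance guarantee $2^{\log^{1-\varepsilon}n}$. This holds even if all factors lie in $\{1/2,1\}$ and every realization allows a fast spanning tree.

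| Problem | Hardness | Approximation |
|---|---|---|
| BSTP [16] | $\Omega(\log n)$ | $2\ln n$ |
| SBSTP | $\Omega(\log n)$, from [16] | $O(\min\{\log n,\Delta\})$ |
| Link-SBSTP | $2^{\log^{1-\varepsilon}n}$ | not studied here |

*Table 1: Summary. The lower bounds hold under the assumptions stated above.*

We also show that computing OPT for SBSTP is #P-hard on series-parallel graphs, where BSTP is polynomial. We have not optimized constants. For BSTP with unit costs, [16] obtains $O(\log\Delta)$, and we do not know whether this is possible for SBSTP.

### 2.3 Related Work

We know of no earlier study of SBSTP. The deterministic problem was developed further in [17] and is a special case of Panigrahi's activation problems [19]. Our policy buys a node together with some of its neighbors, like the claw algorithm of [16], which follows Klein and Ravi [14].

Stochastic set cover and stochastic submodular cover are treated in [4, 10, 11, 12, 13, 20], and logarithmic guarantees are known for both. These results do not handle edges that need both endpoints. We borrow two ideas from this literature. One is to charge greedy prices to an optimal policy run on the same realization [12, 20]. The other is Parthasarathy's counting of unresolved incidences when full coverage may be impossible [20].

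Allen et al. [1] allow complementary tests in the evaluation of monotone $k$-DNF formulas, with a guarantee that depends on the probabilities. Bowers and Waggoner [3] study matchings in which both ends of an edge must be inspected. Fukunaga [8] finds connected dominating sets adaptively. His guarantee contains the logarithm of the inverse of the smallest scenario probability, which is at least linear in the number of independent random nodes. Ghuge, Moondra and Singh [9] and Diwan et al. [5] study matroid bases and spanning trees under uncertainty, but pay separately for each element or edge tested.

## 3 An Approximation Algorithm for SBSTP

### Overview

The policy maintains a *price* $t$, which runs through the powers of two. It upgrades a center, observes its factor, and then tries those neighbors that are worth their cost at this price. We call such a step a *claw*.

For an edge $uv$ and a possible value $a$ of $X_v$, put
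$$p(u\mid v,a)=\Pr[\,d(uv)\,a\,X_u\le\delta\,].$$
The node $u$ is *$t$-cheap for $(v,a)$* if $c_u\le t\,p(u\mid v,a)$. This notion does not depend on the state.

Now fix a state. A *loose end* is a pair $(u,e)$ in which $e$ is open and $u\notin S$ is an endpoint of $e$. Every open edge has a loose end. A node is *active* if it occurs in a loose end.

Let $v$ be active. A neighbor $u$ *answers* $(v,a)$ if one of the following holds:

- $d(uv)\,a\,y_u\le\delta$, in which case it answers *directly*;
- $u\notin S$, $u$ is $t$-cheap for $(v,a)$, and $d(uv)\,a\,X_u\le\delta$.

Let $Z_t(v,a)$ be the number of clusters, other than that of $v$, that contain a neighbor answering $(v,a)$. Let $h(v,a)$ be the number of loose ends $(u,e)$ such that either $u=v$, or $e=uv$ and $e$ dies when $v$ receives the factor $a$. The *gain* of $v$ is
$$g_t(v)=\mathbb E\Big[Z_t(v,X_v)+\frac{h(v,X_v)}{2m}\ \Big|\ \text{state}\Big].$$
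It satisfies $1/(2m)\le g_t(v)\le n$. It is computable in polynomial time, because for fixed $a$ the neighbors answer independently.

> **Heuristic-SBSTP**
>
> 1. Let $t$ be the largest power of two below $\min_v c_v/n$.
> 2. While some active node $v$ has $c_v\le t\,g_t(v)$, take the first such node and do the following.
>    - (a) Let $\mathcal K$ be the set of current clusters not containing $v$. Upgrade $v$, and let $a$ be its factor.
>    - (b) For each $K\in\mathcal K$ in which no neighbor answers directly, upgrade the neighbors in $K\setminus S$ that are $t$-cheap for $(v,a)$. Take them in a fixed order, and stop when one answers or none is left.
> 3. If the state is final, stop. Otherwise double $t$ and return to Step 2.

*Figure 1: The policy for SBSTP.*

There are at most $n$ claws, and the policy stops by the time $t\ge 2m\max_v c_v$. It therefore runs in polynomial time. Let Heu be its expected cost, and put $L=\lceil\log_2(2mn)\rceil$.

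**Theorem 3.1** $\mathrm{Heu}\le(80L+32)\,\mathrm{OPT}$.

The proof in [16] shows that in every iteration some claw is as efficient as the optimal solution. That argument is not available here, because general policies can merge clusters far more efficiently than any claw.

For example, take $k$ clusters of $k$ nodes each. These nodes cost $1/k^2$, and have factor $x$ with probability $1/k$ and factor 1 otherwise. One more cluster contains, for every transversal of the $k$ clusters, a node of cost 1 and sure factor $x$. This node is joined to its transversal by edges of delay $\delta/x^2$. Every claw pays at least 1 per expected merge. But upgrading all the small nodes and then the best transversal node achieves $\Omega(k)$ expected merges at cost 2, and $k=\Theta(\log n/\log\log n)$. We must show that this loss is not incurred again at every price.

**Notation.** Sums over $t$ range over all $2^i$ with $i\in\mathbb Z$. Let $\sigma_t$ be the state when Step 2 ends at price $t$, and let $S_t$ be its upgraded set. For prices below the first one, $\sigma_t$ is the initial state. For prices above the last one, it is the final state. After Lemma 3.2, gains are always evaluated in $\sigma_t$. Every node $v$ that is active in $\sigma_t$ satisfies
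$$g_t(v)<c_v/t,\qquad\text{and hence}\qquad t<2m\,c_v. \tag{1}$$

Fix a deterministic optimal policy $\pi^*$, and run it from the initial state on the same realization as the heuristic. Let $P$ be the set it upgrades, so that $\mathrm{OPT}=\sum_v c_v\Pr[v\in P]$. Let $P_t$ consist of the nodes of $P$ that are active in $\sigma_t$.

A deterministic policy reaches a given state of its run exactly when the factors recorded in that state occur. This has two consequences.

- **(F1)** Given a state reached by each of the two policies, the factors seen by neither are independent and have their original distributions.
- **(F2)** Changing only $X_v$ does not affect a run up to the moment at which $v$ is chosen. In particular, the events $v\in P$ and $v\in P_t$ do not depend on $X_v$, and on the latter event neither does $\sigma_t$.

### A Potential Function Argument

Let $R$ be the current number of clusters minus the number that would remain if every node were upgraded. Let $h\le 2m$ be the number of loose ends. The random variable
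$$\Phi=R+\frac{h}{2m}$$
never increases and is at most $n$. It is zero in final states and at least $1/(2m)$ in all others. Write $R_t$ and $\Phi_t$ for the values in $\sigma_t$, and put
$$\Psi=\sum_t t\,\mathbb E\Phi_t<\infty .$$

**Lemma 3.2** $\mathrm{Heu}\le2\Psi$.

**Proof:** Condition on the state in which a claw with center $v$ is chosen at price $t$. The claw joins $v$ to $Z_t(v,X_v)$ other clusters and removes at least $h(v,X_v)$ loose ends. So $\Phi$ falls by at least $g_t(v)$ in expectation.

A neighbor $u$ upgraded in Step 2(b) answers with conditional probability at least $c_u/t$. At most $Z_t(v,X_v)$ of these trials succeed, so their expected total cost is at most $t\,g_t(v)$. The center also costs at most $t\,g_t(v)$. Summing over all claws gives
$$\mathrm{Heu}\le\sum_t 2t\,(\mathbb E\Phi_{t/2}-\mathbb E\Phi_t)=2\Psi.\qquad\square$$

### A Decomposition Lemma

We now charge $\Phi_t$ to the nodes of $P_t$. Besides the gains, two further charges are needed.

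Call a value $a$ of $X_v$ *lucky at price $t$* if $t\Pr[X_v\le a]<c_v$. Let $B_t(v)$ be the indicator that $X_v$ is lucky. The lucky values form an initial segment of the support, so
$$\mathbb E B_t(v)\le c_v/t. \tag{2}$$

For a node $v$ and a neighbor $u$, let $\xi_t(u,a)$ be the indicator of the event
$$d(uv)\,a\,X_u\le\delta,\quad u\text{ is $t$-cheap for }(v,a),\quad v\text{ is not $t$-cheap for }(u,X_u).$$
We suppress $v$ in this notation. For fixed $v,t,a$, it is a function of $X_u$ alone. Let $Z'_t(v,a)$ be the number of clusters of $\sigma_t$, other than that of $v$, that contain a neighbor $u\notin S_t$ with $\xi_t(u,a)=1$. Put $C_t(v)=Z'_t(v,X_v)$. This charge accounts for speculation.

**Lemma 3.3** For every price $t$,
$$\mathbb E\Phi_t\le 2\sum_v\mathbb E\Big[\mathbf 1_{v\in P_t}\big(g_t(v)+B_t(v)+C_t(v)\big)\Big].$$

**Proof:** For $v\in P_t$, let $A_t(v)$ be defined like $Z_t(v,X_v)$ in $\sigma_t$, except that nodes upgraded by $\pi^*$ before $v$ may answer only directly. Condition on $\sigma_t$ and on the state in which $\pi^*$ chooses $v$. By (F1), $X_v$ and the factors of the nodes still allowed to answer indirectly have their original joint distribution. Omitting possible answers can only lower the expectation, so
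$$\mathbb E\Big[\mathbf 1_{v\in P_t}\Big(A_t(v)+\frac{h(v,X_v)}{2m}\Big)\Big]\le\mathbb E\big[\mathbf 1_{v\in P_t}\,g_t(v)\big]. \tag{3}$$

*Merges.* Fix a realization. Since $\pi^*$ ends in a final state, there is a set $F$ of $R_t$ edges that are fast when $S_t\cup P$ is upgraded and that form a forest after the clusters of $\sigma_t$ are contracted. These edges are open in $\sigma_t$, and each has an endpoint in $P_t$.

If an edge of $F$ has exactly one endpoint $v$ in $P_t$, the other endpoint answers $(v,X_v)$ directly. We charge the edge to $A_t(v)$. Otherwise write the edge as $uv$, where $\pi^*$ upgrades $u$ before $v$. There are three cases.

1. If $v$ is $t$-cheap for $(u,X_u)$, then $v$ answers $(u,X_u)$. Charge the edge to $A_t(u)$.
2. If $v$ is not $t$-cheap for $(u,X_u)$ but $u$ is $t$-cheap for $(v,X_v)$, then $\xi_t(u,X_v)=1$. Charge the edge to $C_t(v)$.
3. Suppose that neither is cheap for the other, and let $a$ and $b$ be the realized factors of $v$ and $u$. Any factor at most $a$ at $v$ would also make the edge fast. Hence $t\Pr[X_v\le a]\le t\,p(v\mid u,b)<c_v$, and $a$ is lucky. By symmetry, $b$ is lucky too.

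Different edges of $F$ at the same node lead to different clusters, so the charges to $A_t$ and $C_t$ are covered. The edges of Case 3 form a forest on the lucky nodes of $P_t$, so they do not outnumber these nodes. Therefore
$$R_t\le\sum_{v\in P_t}\big(A_t(v)+B_t(v)+C_t(v)\big). \tag{4}$$

*Loose ends.* If $R_t\ge1$, then $\Phi_t\le2R_t$. Suppose that $R_t=0$, and let $(u,e)$ be a loose end of $\sigma_t$ with $e=uw$. If $u\in P$, this loose end is counted by $h(u,X_u)$.

Now let $u\notin P$. The state $\sigma_t$ has the same clusters as the final state of $\pi^*$, so $e$ is dead in the latter. It is not dead in $\sigma_t$, and $o_u$ is the same in both states. Hence $o_w$ is larger in the final state of $\pi^*$. This forces $w\in P\setminus S_t$, and the loose end is counted by $h(w,X_w)$.

In all cases, therefore,
$$\Phi_t\le2R_t+\sum_{v\in P_t}\frac{h(v,X_v)}{2m}. \tag{5}$$
Combining (3), (4) and (5) proves the lemma. □

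Case 3 is where a common factor matters. A node is lucky or unlucky once, for all of its links together.

### A Selection Lemma

Fix a node $v$. Let $T_v$ be the set of prices with $c_v/n\le t<2mc_v$, and let $t_v$ be the smallest of them. Then $|T_v|\le L$. Put
$$w(t,a)=\frac{t}{c_v}\Pr[X_v=a],\qquad W_v=\sum_{\substack{t\in T_v\\ v\text{ active in }\sigma_t}}\ \sum_a w(t,a)\,Z'_t(v,a).$$
By (F2),
$$\sum_{t\in T_v}t\,\mathbb E\big[\mathbf 1_{v\in P_t}C_t(v)\big]=c_v\,\mathbb E\big[\mathbf 1_{v\in P}W_v\big]. \tag{6}$$

The policy $\pi^*$ may choose $v$ precisely when $W_v$ is large, so we need a tail bound. We prove a single bound that covers all prices at once.

**Lemma 3.4** $\mathbb E\big[e^{W_v/2}\mid\sigma_{t_v}\big]\le e^{2L}$.

**Proof:** A *triple* $(t,a,K)$ consists of a price $t\in T_v$ at which $v$ is active in $\sigma_t$, a possible value $a$ of $X_v$, and a cluster $K$ of $\sigma_t$ not containing $v$. Let $\bar\xi_t(u,a)$ be the unconditional mean of $\xi_t(u,a)$, and put
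$$s(t,a,K)=\sum_{u\in (K\cap N(v))\setminus S_t}\bar\xi_t(u,a).$$

A neighbor $u\notin S_t$ with $\xi_t(u,a)=1$ answers $(v,a)$. Given $\sigma_t$, the cluster $K$ therefore contains an answering neighbor with probability at least $1-e^{-s}\ge\frac12\min\{1,s\}$. By (1), in every realization,
$$\sum_{(t,a,K)}w(t,a)\min\{1,s(t,a,K)\}\le\sum_{\substack{t\in T_v\\ v\text{ active in }\sigma_t}}\frac{2t\,g_t(v)}{c_v}\le2L. \tag{7}$$

Call a triple *dense* if $s\ge1$, and *sparse* otherwise. Let $M$ be the sum of $w(t,a)$ over the dense triples. For a neighbor $u$ of $v$, put
$$U_u=\sum_{\substack{(t,a,K)\text{ sparse}\\ u\in K\setminus S_t}}w(t,a)\,\xi_t(u,a).$$
Define $\bar U_u$ by the same sum with $\bar\xi$ in place of $\xi$. For all other nodes put $U_u=\bar U_u=0$. A cluster contributes at most 1 to $Z'_t(v,a)$, and it also contributes at most the sum of its indicators. Together with (7), this gives
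$$W_v\le M+\sum_uU_u,\qquad M+\sum_u\bar U_u\le2L. \tag{8}$$

We claim that $U_u\le2$. Put $p=p(v\mid u,X_u)$. For each $t$ we have $\sum_a\Pr[X_v=a]\,\xi_t(u,a)\le p$. Moreover, this sum vanishes unless $tp<c_v$, because $v$ must not be $t$-cheap for $(u,X_u)$. So $U_u=0$ if $p=0$, and otherwise
$$U_u\le\sum_{t<c_v/p}\frac{tp}{c_v}\le2.$$

Now reveal the factors in the order in which the heuristic upgrades the nodes, and then reveal the remaining ones in a fixed order. Just before $X_u$ is revealed, we know all prices $t$ with $u\notin S_t$, and we know the states $\sigma_t$ at these prices. Given the past, $U_u$ is thus a fixed function of $X_u$, with values in $[0,2]$ and known mean $\bar U_u$. Since $e^{z/2}\le1+z$ on $[0,2]$, the conditional expectation of $\exp(U_u/2-\bar U_u)$ is at most 1.

The nodes of $S_{t_v}$ are revealed first and have $U_u=\bar U_u=0$. Taking successive conditional expectations over the other nodes gives
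$$\mathbb E\Big[\exp\Big(\sum_u(U_u/2-\bar U_u)\Big)\ \Big|\ \sigma_{t_v}\Big]\le1.$$
By (8), $W_v/2\le2L+\sum_u(U_u/2-\bar U_u)$, and the lemma follows. □

**Proof of Theorem 3.1:** Multiply the inequality of Lemma 3.3 by $t$ and sum over all prices. Consider the terms that belong to a node $v$.

- By (1), prices $t\ge2mc_v$ contribute nothing.
- Since $g_t+B_t+C_t\le2n$, prices $t<c_v/n$ contribute at most $4c_v\Pr[v\in P]$ in total.
- By (1), (2) and (F2), the terms $g_t$ and $B_t$ contribute at most $2c_v\Pr[v\in P]$ for each $t\in T_v$.

With (6), we obtain
$$\Psi\le2\sum_vc_v\,\mathbb E\big[\mathbf 1_{v\in P}\,(4+2L+W_v)\big]. \tag{9}$$

Let $\mathcal N_v$ be the event that $\sigma_{t_v}$ is not final. Outside this event $W_v=0$. Since $z\le e^{z/2}$ for all real $z$, we have $W_v\le8L+\mathbf 1_{\mathcal N_v}e^{W_v/2-4L}$. Lemma 3.4 then gives
$$\mathbb E\big[\mathbf 1_{v\in P}W_v\big]\le8L\Pr[v\in P]+e^{-2L}\Pr[\mathcal N_v].$$

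The last term cannot be charged to $\pi^*$, which may hardly ever upgrade $v$. We charge it to $\Psi$ instead. Since $c_v\le nt_v$ and $\Phi_{t_v}\ge1/(2m)$ on $\mathcal N_v$,
$$c_v\Pr[\mathcal N_v]\le2mn\,t_v\,\mathbb E\Phi_{t_v}\le2mn\,\Psi.$$
Substituting in (9) yields
$$\Psi\le(20L+8)\,\mathrm{OPT}+4mn^2e^{-2L}\,\Psi.$$
As $L\ge2$, we have $e^{2L}\ge2\cdot4^L\ge8m^2n^2$. The last term is thus at most $\Psi/2$, so $\Psi\le(40L+16)\,\mathrm{OPT}$. Lemma 3.2 completes the proof. □

Theorem 3.1 and Theorem A.1 in the appendix together prove Theorem 2.2.

## 4 Treewidth-Bounded Graphs

For BSTP, the optimum value on graphs of bounded treewidth can be found by dynamic programming [16]. This does not extend to SBSTP. The following statement concerns the optimum value, and not the task of finding an optimal policy.

**Theorem 4.1** Computing OPT for SBSTP is #P-hard on series-parallel graphs.

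**Proof:** Given positive integers $a_1,\dots,a_k$ and $b$, it is #P-hard to count the sets $I\subseteq\{1,\dots,k\}$ with $a(I):=\sum_{i\in I}a_i\le b$ (see [6]).

Take an edge $zr$ of delay $\delta$. For each $i$, add a path $z\,w_i\,u_i\,r$ with delays $2\delta,\delta,2\delta$. The resulting graph is series-parallel. The nodes are as follows.

- The node $r$ has cost 1 and sure factor 1.
- The nodes $z$ and $w_i$ have costs $b$ and $a_i$, and sure factor $1/2$.
- The node $u_i$ has cost $2^{-k-1}/k$, and factor $1/2$ or $1$ with equal probability.

Let $I$ be the uniformly random set of indices with $X_{u_i}=1$. Every policy must upgrade either $z$ or all $w_i$ with $i\in I$. Conversely, either choice suffices once all $u_i$ are upgraded. Writing $\mu_b=\mathbb E\min\{b,a(I)\}$, we get
$$\mu_b\le\mathrm{OPT}\le\mu_b+2^{-k-1}.$$
Since $\mu_b$ is a multiple of $2^{-k}$, it is determined by OPT. Finally, $\mu_{b+1}-\mu_b=\Pr[a(I)>b]$, so two values of OPT give the required count. □

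## 5 Hardness Results

An instance of Label Cover consists of a simple biregular bipartite graph with sides $I$ and $J$, label sets $\Sigma_I$ and $\Sigma_J$, and a map $\psi_{ij}:\Sigma_I\to\Sigma_J$ for each edge $ij$. Labels $\alpha$ at $i$ and $\beta$ at $j$ satisfy the edge if $\psi_{ij}(\alpha)=\beta$. The *value* of the instance is the largest fraction of edges satisfied by one labeling. We use the following consequence of the PCP theorem and parallel repetition [2, 7, 21].

**Theorem 5.1** There is a constant $\gamma>0$ such that, for every integer $\ell\ge1$, a 3SAT formula of size $s$ can be transformed in time $s^{O(\ell)}$ into a Label Cover instance with the following property. The value is 1 if the formula is satisfiable, and at most $2^{-\gamma\ell}$ otherwise.

Fix a Label Cover instance and an integer $\rho\ge2$. Let $D$ be the degree of the nodes in $I$. Put
$$p=\min\{1,\rho/D\},\qquad N=12(|J||\Sigma_J|+3),\qquad Q=N|I|.$$
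We build an instance of Link-SBSTP with $\delta=1$ from the following parts.

- There is a *root* of cost 1, all of whose factors equal 1.
- For each $j\in J$ and $\beta\in\Sigma_J$ there is a *center* $(j,\beta)$ of cost $1/|J|$. It is joined to the root by an edge of delay 1.
- For each $i\in I$ there are $N$ identical *groups*. A group has a *hub* of cost $\rho/Q$, and a *finger* of cost $1/Q$ for each $\alpha\in\Sigma_I$. The hub is joined to its fingers by edges of delay 1, and to the root by an edge of delay 2.
- In a group of $i$, the finger $\alpha$ is joined to the center $(j,\psi_{ij}(\alpha))$ by an edge of delay 4, for every neighbor $j$ of $i$.

At the finger end of an edge of delay 4, the factor is $1/2$ with probability $p$ and is 1 otherwise. All factors not yet specified are surely $1/2$. Upgrading all hubs gives a fast spanning tree in every realization, so every final state has a single cluster.

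**Lemma 5.2** If the Label Cover value is 1, then $\mathrm{OPT}\le3$.

**Proof:** Upgrade the centers and fingers named by a satisfying labeling. This costs 2. The chosen finger of each group has $D$ edges to upgraded centers, and all of them stay slow with probability $(1-p)^D\le e^{-\rho}$. Upgrading the hubs of the groups in which this happens has expected cost at most $\rho e^{-\rho}\le1$. □

**Lemma 5.3** If the Label Cover value is at most $1/(16\rho^5)$, then every policy pays more than $\rho/4$ with probability at least $9/10$.

**Proof:** Fix a set $O$ of at most $\rho|J|/4$ centers. The *load* of a finger is the fraction of its $D$ adjacent centers that lie in $O$. Let $\lambda_i$ be the largest load of a finger in a group of $i$.

We first bound the loads by the usual list decoding argument (compare [15]). At most a fraction $1/(8\rho^2)$ of the nodes $j\in J$ have more than $2\rho^3$ centers in $O$. By regularity, these nodes meet at most the same fraction of the Label Cover edges. Give every other $j$ a uniformly random label among its centers in $O$, if it has any. Give each $i$ a label attaining $\lambda_i$. If $\bar\lambda$ is the average of the $\lambda_i$, the expected fraction of satisfied edges is at least
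$$\frac{\bar\lambda-1/(8\rho^2)}{2\rho^3}.$$
Hence $\bar\lambda\le1/(4\rho^2)$. Call a group of $i$ *light* if $\lambda_i<1/\rho^2$. At least $3Q/4$ groups are light.

A finger *hits* $O$ if it has factor $1/2$ on some edge to $O$. When a policy upgrades a finger of a light group, the conditional probability of a hit is at most $pD/\rho^2\le1/\rho$. Consider the first $\lfloor\rho Q/4\rfloor$ fingers that the policy upgrades, or all of them if there are fewer. Their number of hits in light groups is dominated by a binomial variable of mean at most $Q/4$. By Chernoff's bound, it reaches $Q/2$ with probability at most $e^{-Q/12}$.

There are at most $2^{|J||\Sigma_J|}$ choices of $O$. So the probability that this happens for any of them is at most $e^{-3}<1/10$.

Finally, suppose that a run costs at most $\rho/4$. It upgrades a set $O$ of at most $\rho|J|/4$ centers, at most $\rho Q/4$ fingers, and at most $Q/4$ hubs. At least $Q/2$ light groups then have a hub that is not upgraded. Each of them must contain an upgraded finger that hits $O$. This is the event bounded above. □

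**Proof of Theorem 2.3:** We may assume $\varepsilon<1$. Apply Theorem 5.1 with $\ell=\lceil\log^{1/\varepsilon}s\rceil$, and take $\rho=\lfloor2^{(\gamma\ell-4)/5}\rfloor$. Then $2^{-\gamma\ell}\le1/(16\rho^5)$. The network has $n=s^{O(\ell)}$ nodes, so
$$\log n=O(\ell^{1+\varepsilon}),\qquad\log\rho=\Omega(\ell).$$
For large $s$ it follows that $2^{\log^{1-\varepsilon}n}\le\rho/36$.

Simulate a policy with this guarantee on randomly drawn factors, and accept if it pays at most $\rho/4$. For a satisfiable formula, its expected cost is at most $\rho/12$ by Lemma 5.2, so we accept with probability at least $2/3$. For an unsatisfiable formula, we accept with probability at most $1/10$ by Lemma 5.3. This decides 3SAT in randomized quasi-polynomial time with bounded error. □

## Appendix

## A An Improved Guarantee for Bounded Degree

The same policy has a constant guarantee on graphs of bounded degree, for arbitrary costs and distributions.

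**Theorem A.1** $\mathrm{Heu}\le40\Delta\cdot\mathrm{OPT}$.

**Proof:** Let $D_t(v)$ be the number of neighbors $u$ of $v$ such that $d(uv)X_uX_v\le\delta$ and $v$ is not $t$-cheap for $(u,X_u)$. In Cases 2 and 3 of the proof of Lemma 3.3, we may charge the edge to $D_t(v)$ instead, where $v$ is its later endpoint. This gives
$$\Psi\le2\sum_v\sum_t t\,\mathbb E\big[\mathbf 1_{v\in P_t}\,(g_t(v)+D_t(v))\big]. \tag{10}$$

Condition on all factors except $X_v$. By (F2), this determines whether $v\in P$. With $p=p(v\mid u,X_u)$, a neighbor $u$ contributes at most
$$\sum_{t:\,tp<c_v}tp\le2c_v$$
to the conditional expectation of $\sum_t tD_t(v)$. The terms $D_t(v)$ in (10) therefore sum to at most $2\Delta c_v\Pr[v\in P]$.

For the gains, fix a realization and consider only prices at which $v$ is active in $\sigma_t$. For a neighbor $u$ in another cluster of $\sigma_t$, let $r_t(u)$ be the probability, given $\sigma_t$, that $u$ answers $(v,X_v)$. Since $h(v,a)\le2\Delta$, we have by (1)
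$$g_t(v)\le\sum_ur_t(u)+\frac{\Delta}{m},\qquad r_t(u)\le g_t(v)<\frac{c_v}{t}.$$

Split the prices at which $r_t(u)$ is defined into those with $u\notin S_t$ and those with $u\in S_t$. In the first range $r_t(u)$ is nondecreasing in $t$, and in the second it is constant. So in each range the sum of $t\,r_t(u)$ is at most twice its last term, which is less than $2c_v$. All neighbors together thus contribute at most $4\Delta c_v$.

The terms $t\Delta/m$ contribute at most another $4\Delta c_v$, because $t<2mc_v$. Hence $\sum_t t\,g_t(v)\le8\Delta c_v$.

By (10), $\Psi\le20\Delta\cdot\mathrm{OPT}$, and Lemma 3.2 gives the theorem. □
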